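\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\Zset}{\mathcal{Z}}
\newcommand{\Dfixed}{D_{-}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}

\title{Reconstruction Robustness\\ from a Tangent Line}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How much analysis does it take to show that R\'enyi differential privacy (RDP) prevents the reconstruction of a training record? Balle, Cherubin and Hayes proved that if no blind guess succeeds with probability above $\kappa$, then no informed adversary who sees the output of an $(\alpha,\epsilon)$-RDP mechanism succeeds with probability above $(\kappa e^{\epsilon})^{(\alpha-1)/\alpha}$. We derive this theorem, with the same constant and in the same generality, from the fact that $x^\alpha$ lies above its tangent at $x=1$. The tangent gives a linear inequality for each possible target, and the theorem is its average over the prior. The proof does not invoke H\"older's inequality, Jensen's inequality or data processing, constructs no joint density, and optimizes no parameter. By moving the point of tangency, we also find the best possible bound in terms of $\alpha$, $\epsilon$ and $\kappa$.
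\end{abstract}

\begin{IEEEkeywords}
reconstruction attacks, R\'enyi differential privacy, Bernoulli's inequality
\end{IEEEkeywords}

\section{Introduction}

A privacy budget that is too large to hide whether a record was used in training may still hide what the record contains. Balle, Cherubin and Hayes \cite{BCH} made this precise for an \emph{informed adversary}, to whom only one training record is unknown. Their main guarantee \cite[Theorem 2]{BCH} turns R\'enyi differential privacy (RDP) into a bound on the success probability of every reconstruction attack. Their guarantees for pure DP, concentrated DP and high-dimensional priors all follow from it.

The original proof applies H\"older's inequality over the target and then Jensen's inequality over the output. The shortest alternative we know applies H\"older's inequality once, to the joint density of the target and the output \cite{EGI}, \cite[Remark 3.11]{Esp}.

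Our starting point is that the value to be proved is known in advance. It therefore suffices to find one \emph{linear} inequality that yields this value. Such an inequality can be checked one output at a time, and it is preserved by averaging over outputs and over targets.

\subsection{Overview of Contributions and Paper Outline}

After fixing the threat model (Section~\ref{sec:model}), we present our main contribution: a self-contained proof of \cite[Theorem 2]{BCH} made of one scalar inequality and one exchange of integrals (Section~\ref{sec:main}). That section also sets out what is saved relative to earlier proofs and what is borrowed from them.

Two supplements follow, and the main proof depends on neither. Section~\ref{sec:priors} shortens the remaining step to the conclusion of \cite{BCH} that $\epsilon=o(d)$ protects $d$-dimensional records. Section~\ref{sec:optimal} uses the same scalar inequality to determine the optimal conversion from RDP to reconstruction robustness. Complete proofs are collected in the appendix.

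\section{Robustness Against Informed Adversaries}
\label{sec:model}

We work in the setting of \cite{BCH}. Records lie in $\Zset$, and a randomized mechanism $M:\Zset^n\to\Theta$ releases an output $\theta$. The adversary holds $n-1$ of the records, denoted $\Dfixed$, and the missing \emph{target} is drawn from a prior $\pi$. Guesses are scored by an error function $\ell:\Zset\times\Zset\to\R_{\geq0}$ against a threshold $\eta>0$. Both $\Zset$ and $\Theta$ are arbitrary measurable spaces, $M$ is a Markov kernel, and all maps are measurable.

\begin{definition}[\cite{BCH}]
We call $M$ $(\eta,\gamma)$-ReRo (\emph{reconstruction robust}) for $\pi$ and $\ell$ when every $\Dfixed\in\Zset^{n-1}$ and every attack $R:\Theta\to\Zset$ satisfy
\[
\Pr_{Z\sim\pi,\ \theta\sim M(\Dfixed\cup\{Z\})}[\ell(Z,R(\theta))\leq\eta]\leq\gamma\enspace.
\]
\end{definition}

The benchmark for an attack is the \emph{baseline}, the best success probability of a guess made without the output:
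\[
\kappa_{\pi,\ell}(\eta)=\sup_{\hat z\in\Zset}\Pr_{Z\sim\pi}[\ell(Z,\hat z)\leq\eta]\enspace.
\]

\begin{definition}[\cite{Mir}]
Let $\alpha>1$ and $\epsilon\geq0$. We call $M$ $(\alpha,\epsilon)$-RDP when, for all $D,D'\in\Zset^n$ that differ in at most one record, the law of $M(D)$ has a density $L$ with respect to the law of $M(D')$, and
\[
\E_{\theta\sim M(D')}[L(\theta)^\alpha]\leq e^{(\alpha-1)\epsilon}\enspace.
\]
\end{definition}

\section{From RDP to ReRo with a Tangent Line}
\label{sec:main}

In this section we describe the argument, state the theorem it proves, and compare it with the alternatives.

\subsection{Proof Strategy}

Our only tool is Bernoulli's inequality,
\begin{equation}\label{eq:tangent}
\alpha x\leq x^\alpha+\alpha-1\qquad(x\geq0,\ \alpha>1)\enspace.
\end{equation}
It holds because $x^\alpha-\alpha x$ has derivative $\alpha(x^{\alpha-1}-1)$, and so is smallest at $x=1$.

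An attack that lifts its success probability from $\kappa$ to $\gamma$ gains a factor $\gamma/\kappa$. This suggests applying \eqref{eq:tangent} to the likelihood ratio measured in units of $\gamma/\kappa$. On integrating over the outputs where the attack succeeds, each term acquires a meaning. The linear term measures the success of the attack, the power is bounded by RDP, and the constant measures the success of a blind guess. This gives the following.

\begin{theorem}[{\cite[Theorem 2]{BCH}}]\label{thm:main}
Let $\kappa\geq\kappa_{\pi,\ell}(\eta)$. Every $(\alpha,\epsilon)$-RDP mechanism is $(\eta,\gamma)$-ReRo for $\pi$ and $\ell$, where
\[
\gamma=(\kappa e^{\epsilon})^{\frac{\alpha-1}{\alpha}}\enspace.
\]
\end{theorem}

The two corollaries in \cite{BCH} follow as they do there. An $\epsilon$-DP mechanism has $L\leq e^\epsilon$, so it is $(\alpha,\epsilon)$-RDP for all $\alpha>1$, and $\alpha\to\infty$ gives $\gamma=\kappa e^\epsilon$. A $\rho$-zCDP mechanism is by definition $(\alpha,\alpha\rho)$-RDP for all $\alpha>1$. If $0<\rho<\log(1/\kappa)<\infty$, then $\alpha^2=\log(1/\kappa)/\rho$ gives $\gamma=\exp(-(\sqrt{\log(1/\kappa)}-\sqrt\rho)^2)$.

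\subsection{In What Sense Is the Proof Simpler?}

Table~\ref{tab:proofs} lists the routes to Theorem~\ref{thm:main} that we know. The first is the original one, described above.

\begin{table}[t]
\centering
\caption{Ingredients of proofs of Theorem~\ref{thm:main}}
\label{tab:proofs}
\begin{tabular}{@{}llc@{}}
\toprule
Route & Integral inequalities & Joint density\\
\midrule
Original \cite{BCH} & H\"older, Jensen & yes\\
Target by target \cite{Mir,Kul} & H\"older, Jensen & no\\
Binary divergence \cite{Esp,LFG} & data processing & yes\\
Joint law \cite{EGI,Esp} & H\"older & yes\\
This paper & none & no\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Target by target}
H\"older's inequality gives the probability preservation bound $P(E)\leq(e^\epsilon Q(E))^{(\alpha-1)/\alpha}$ for neighboring output laws $P$ and $Q$ \cite{LSS,Mir}, which Stock et al.\ \cite{Sto} apply to a fixed secret. Averaging it over a prior takes Jensen's inequality, as in the treatment of $f$-DP by Kulynych et al.\ \cite{Kul}. Convexity is thus used twice.

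\paragraph{Joint law}
One can use convexity only once by comparing the joint law of $(Z,\theta)$ with a product law, through data processing \cite[Remark 3.9]{Esp}, \cite{LFG} or, more briefly, through H\"older's inequality. Written out in full, the latter proof
\begin{enumerate}
\item bounds the success probability under the product law;
\item forms the density of the joint law and expresses its $\alpha$th moment through those of the individual targets;
\item proves \eqref{eq:tangent}, or an equivalent scalar fact;
\item deduces Young's inequality in two variables; and
\item normalizes two functions by their conjugate norms, setting aside zero norms, to obtain H\"older's inequality.
\end{enumerate}
Our proof keeps steps 1 and 3, drops step 2, and replaces steps 4 and 5 by one explicit substitution. It uses convexity once and still treats one target at a time.

The saving is modest, since the earlier proofs are already short. A reader who takes H\"older's inequality and joint densities for granted will find the joint-law proof about as brief as ours. Our claim concerns complete arguments, with the work inside cited results counted.

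\subsection{Further Related Work}

\paragraph{Linear bounds}
The ingredients of our proof are not new. Integrating a pointwise inequality is the textbook way to prove H\"older's inequality. The closest earlier argument is that of Esposito, Gastpar and Issa \cite[proof of Theorem 2]{EGI}. They apply Young's inequality to an indicator and a joint density with two free scales, set one scale to an Orlicz-space norm, and optimize the other. Ours can be read as the power-function case, carried out for a single target with the scale fixed beforehand. The resulting inequality, \eqref{eq:linear} in the appendix, is a reparameterization of the known conversion from RDP to approximate DP \cite{BBGHS,Aso,CKS}. The proof shows that one such linear inequality already gives Theorem~\ref{thm:main} without loss.

\paragraph{Other reconstruction guarantees}
Bhowmick et al.\ \cite{Bho} obtained the bound $\kappa e^\epsilon$ under pure local DP. Bounds in terms of trade-off functions, which are sharper when these functions are known, appear in \cite{HMB,Kai,Kul}. Guo et al.\ \cite{GSS} use Fano's inequality for discrete secrets, and Cairney-Leeming et al.\ \cite{CBM} bound the mean squared error under zCDP.

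\section{High-Dimensional Priors}
\label{sec:priors}

To apply Theorem~\ref{thm:main} one needs a bound on the baseline. For Gaussian priors, \cite{BCH} first locates the best blind guess by an orthogonal decomposition and a stochastic ordering result, and then cites a chi-squared tail bound. A standard comparison of two densities replaces all three steps. It gives a smaller constant in the exponent, which does not affect the statement.

\begin{proposition}\label{prop:priors}
Fix $\alpha>1$ and $\eta>0$, and let $\ell$ be the Euclidean distance on $\R^d$. Suppose that either $\pi$ is uniform on the unit ball and $\eta<1$, or $\pi=\cN(w,\sigma^2I_d)$ with $\sigma\geq2\eta/\sqrt d$. Then $(\alpha,\epsilon)$-RDP with $\epsilon=o(d)$ implies $(\eta,e^{-\Omega(d)})$-ReRo.
\end{proposition}

Since $\epsilon$-DP implies $(2,\epsilon)$-RDP and $\rho$-zCDP implies $(2,2\rho)$-RDP, the case $\alpha=2$ contains \cite[Propositions 1 and 2]{BCH}. In that case \eqref{eq:tangent} is just $(x-1)^2\geq0$.

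\section{The Optimal Conversion from RDP to ReRo}
\label{sec:optimal}

The proof of Theorem~\ref{thm:main} compares every target with one fixed record. We can do better by comparing it with a second draw from the prior, as in classical symmetrization arguments, and letting the point of tangency depend on which of the two draws the attack recovers.

For $s,\kappa\in(0,1)$, write the binary R\'enyi divergence as
\[
d_\alpha(s\|\kappa)=\frac{\log\left(s^\alpha\kappa^{1-\alpha}+(1-s)^\alpha(1-\kappa)^{1-\alpha}\right)}{\alpha-1}\enspace.
\]
Put $J(s)=d_\alpha(s\|\kappa)+d_\alpha(\kappa\|s)$ and
\[
\gamma^*=\max\{s\in[\kappa,1):J(s)\leq\epsilon\}\enspace.
\]
The maximum exists because $J$ is continuous, $J(\kappa)=0$, and $J(s)\to\infty$ as $s\to1$.

\begin{theorem}\label{thm:optimal}
Fix $\alpha>1$, $\epsilon\geq0$ and $\kappa\in(0,1)$. Whenever $\kappa_{\pi,\ell}(\eta)\leq\kappa$, every $(\alpha,\epsilon)$-RDP mechanism is $(\eta,\gamma^*)$-ReRo for $\pi$ and $\ell$. This statement becomes false if $\gamma^*$ is replaced by any smaller number.
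\end{theorem}

Data processing bounds each of the two terms of $J$ by $\epsilon$ (cf.\ \cite{BBGHS} and \cite[Corollary 3.8]{Esp}). Theorem~\ref{thm:optimal} bounds their sum, which to our knowledge is new for finite $\alpha$. For $\alpha=\infty$ it corresponds to the familiar fact that pure DP multiplies odds by at most $e^\epsilon$. As an example, take $\alpha=2$, $\epsilon=\log2$ and $\kappa=1/2$. Theorem~\ref{thm:main} gives the trivial bound $1$, the two separate constraints give $(1+1/\sqrt2)/2\approx0.854$, and $\gamma^*=(1+1/\sqrt3)/2\approx0.789$.

The matching example is the unary encoding mechanism from local DP \cite{EPK,WBLJ}, attacked by guessing a list. Optimality is over all priors and error functions, so a particular choice of them may admit a better bound.

\section{Conclusions}

The reconstruction guarantee of Balle, Cherubin and Hayes is an average of Bernoulli's inequality, taken at a scale dictated by the statement. With three points of tangency in place of one, the same inequality yields the best guarantee that can be stated in terms of $\alpha$, $\epsilon$ and $\kappa$. We have not determined the best guarantee for specific error functions such as the Euclidean distance.

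\begin{thebibliography}{99}

\bibitem{BCH}
B.~Balle, G.~Cherubin, and J.~Hayes, ``Reconstructing training data with informed adversaries,'' in \emph{IEEE Symposium on Security and Privacy (SP)}, 2022, arXiv:2201.04845.

\bibitem{EGI}
A.~R. Esposito, M.~Gastpar, and I.~Issa, ``Generalization error bounds via R\'enyi-, $f$-divergences and maximal leakage,'' \emph{IEEE Trans. Inf. Theory}, 2021, arXiv:1912.01439.

\bibitem{Esp}
A.~R. Esposito, ``Minimax quantile bounds via information measures,'' \emph{arXiv:2608.20857}, 2026.

\bibitem{Mir}
I.~Mironov, ``R\'enyi differential privacy,'' in \emph{IEEE Computer Security Foundations Symposium (CSF)}, 2017.

\bibitem{Kul}
B.~Kulynych, J.~F. Gomez, G.~Kaissis, J.~Hayes, B.~Balle, F.~P. Calmon, and J.~L. Raisaro, ``Unifying re-identification, attribute inference, and data reconstruction risks in differential privacy,'' in \emph{NeurIPS}, 2025, arXiv:2507.06969.

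\bibitem{LFG}
Y.~Liu, Y.~Fan, and D.~G\"und\"uz, ``Tighter information-theoretic generalization bounds via a novel class of change of measure inequalities,'' \emph{arXiv:2602.07999}, 2026.

\bibitem{LSS}
A.~Langlois, D.~Stehl\'e, and R.~Steinfeld, ``GGHLite: More efficient multilinear maps from ideal lattices,'' in \emph{EUROCRYPT}, 2014.

\bibitem{Sto}
P.~Stock, I.~Shilov, I.~Mironov, and A.~Sablayrolles, ``Defending against reconstruction attacks with R\'enyi differential privacy,'' \emph{arXiv:2202.07623}, 2022.

\bibitem{BBGHS}
B.~Balle, G.~Barthe, M.~Gaboardi, J.~Hsu, and T.~Sato, ``Hypothesis testing interpretations and R\'enyi differential privacy,'' in \emph{AISTATS}, 2020.

\bibitem{Aso}
S.~Asoodeh, J.~Liao, F.~P. Calmon, O.~Kosut, and L.~Sankar, ``A better bound gives a hundred rounds: Enhanced privacy guarantees via $f$-divergences,'' in \emph{IEEE International Symposium on Information Theory (ISIT)}, 2020.

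\bibitem{CKS}
C.~L. Canonne, G.~Kamath, and T.~Steinke, ``The discrete Gaussian for differential privacy,'' in \emph{NeurIPS}, 2020.

\bibitem{Bho}
A.~Bhowmick, J.~C. Duchi, J.~Freudiger, G.~Kapoor, and R.~Rogers, ``Protection against reconstruction and its applications in private federated learning,'' \emph{arXiv:1812.00984}, 2018.

\bibitem{HMB}
J.~Hayes, S.~Mahloujifar, and B.~Balle, ``Bounding training data reconstruction in DP-SGD,'' in \emph{NeurIPS}, 2023, arXiv:2302.07225.

\bibitem{Kai}
G.~Kaissis, J.~Hayes, A.~Ziller, and D.~Rueckert, ``Bounding data reconstruction attacks with the hypothesis testing interpretation of differential privacy,'' \emph{arXiv:2307.03928}, 2023.

\bibitem{GSS}
C.~Guo, A.~Sablayrolles, and M.~Sanjabi, ``Analyzing privacy leakage in machine learning via multiple hypothesis testing: A lesson from Fano,'' \emph{arXiv:2210.13662}, 2022.

\bibitem{CBM}
M.~Cairney-Leeming, S.~Bombari, and M.~Mondelli, ``A sharp transition in data reconstruction under differential privacy,'' \emph{arXiv:2609.37344}, 2026.

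\bibitem{EPK}
\'U.~Erlingsson, V.~Pihur, and A.~Korolova, ``RAPPOR: Randomized aggregatable privacy-preserving ordinal response,'' in \emph{ACM Conference on Computer and Communications Security (CCS)}, 2014.

\bibitem{WBLJ}
T.~Wang, J.~Blocki, N.~Li, and S.~Jha, ``Locally differentially private protocols for frequency estimation,'' in \emph{USENIX Security Symposium}, 2017.

\end{thebibliography}

\appendix[Proofs]

Given $\Dfixed$ and an attack $R$, let $P_z$ be the law of $M(\Dfixed\cup\{z\})$ and let $E_z=\{\theta:\ell(z,R(\theta))\leq\eta\}$. The success probability of the attack is $\E_{Z\sim\pi}[P_Z(E_Z)]$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $\kappa>0$, as the remaining case follows by letting $\kappa\downarrow0$. Let $Q=P_{z_0}$ for any fixed record $z_0$. For each $z$, RDP says that $x=\frac{\kappa}{\gamma}\frac{dP_z}{dQ}$ satisfies
$\E_Q[x^\alpha]\leq(\kappa/\gamma)^\alpha e^{(\alpha-1)\epsilon}=\kappa$.
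Integrating $\alpha x\leq x^\alpha+\alpha-1$ over $E_z$ against $Q$ therefore gives
\begin{equation}\label{eq:linear}
\frac{\alpha\kappa}{\gamma}\,P_z(E_z)\leq\kappa+(\alpha-1)\,Q(E_z)\enspace.
\end{equation}
Now average over $z\sim\pi$. Since $Q$ does not depend on $z$,
\[
\E_{Z\sim\pi}[Q(E_Z)]=\E_{\theta\sim Q}\,\Pr_{Z\sim\pi}[\ell(Z,R(\theta))\leq\eta]\leq\kappa\enspace.
\]
So the right side of \eqref{eq:linear} averages to at most $\alpha\kappa$, and $\E_{Z\sim\pi}[P_Z(E_Z)]\leq\gamma$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:priors}]
By Theorem~\ref{thm:main} it suffices to show that $\pi(B)\leq e^{-\Omega(d)}$ uniformly over balls $B$ of radius $\eta$. For the uniform prior, comparing volumes gives $\pi(B)\leq\eta^d$.

For the Gaussian prior, let $c_d$ be the value of the standard Gaussian density on $\R^d$ at the origin, and let $\tau=\eta/\sqrt d\leq\sigma/2$. The density of $\pi$ is at most $c_d\sigma^{-d}$ everywhere. The Gaussian with covariance $\tau^2I_d$ and the same center as $B$ has density at least $c_d\tau^{-d}e^{-d/2}$ on $B$, and gives $B$ mass at most $1$. Hence $\pi(B)\leq(\tau/\sigma)^de^{d/2}\leq(e/4)^{d/2}$.
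\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:optimal}]
\emph{Upper bound.} Suppose an attack succeeds with probability greater than some $s>\gamma^*$, so that $\kappa<s<1$. We show that $J(s)\leq\epsilon$, contradicting the definition of $\gamma^*$. Put
\[
a=s(1-\kappa),\qquad b=(1-s)\kappa,\qquad r=a/b>1\enspace,
\]
and let $T_{z,z'}(\theta)=r^{\one[\theta\in E_z]-\one[\theta\in E_{z'}]}$. Apply \eqref{eq:tangent} to $x=(dP_z/dP_{z'})/T_{z,z'}$, multiply by $T_{z,z'}^\alpha$, and integrate against $P_{z'}$. By RDP,
\[
\alpha\,\E_{P_z}[T_{z,z'}^{\alpha-1}]-(\alpha-1)\,\E_{P_{z'}}[T_{z,z'}^{\alpha}]\leq e^{(\alpha-1)\epsilon}\enspace.
\]
Average this over independent $Z,Z'\sim\pi$, exchanging their names in the second term. Since $T_{z',z}=1/T_{z,z'}$, we obtain
\[
\E[h(T)]\leq e^{(\alpha-1)\epsilon},\quad h(t)=\alpha t^{\alpha-1}-(\alpha-1)t^{-\alpha}\enspace,
\]
where $T=T_{Z,Z'}(\theta)$ and $\theta\sim P_Z$.

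The draw $Z'$ is independent of $(Z,\theta)$, so given $(Z,\theta)$ the event $\theta\in E_{Z'}$ has probability at most $\kappa$. As $\Pr[\theta\in E_Z]\geq s$, it follows that $\Pr[T=r]\geq a$ and $\Pr[T=1/r]\leq b$. The only other value of $T$ is $1$. Because $h$ is increasing and $h(1)=1$,
\begin{align*}
\E[h(T)]&\geq a\,h(r)+b\,h(1/r)+1-a-b\\
&=a^\alpha b^{1-\alpha}+b^\alpha a^{1-\alpha}+s\kappa+(1-s)(1-\kappa)\\
&=e^{(\alpha-1)d_\alpha(s\|\kappa)}\cdot e^{(\alpha-1)d_\alpha(\kappa\|s)}\enspace.
\end{align*}
The first equality substitutes $r=a/b$, and the second is checked by multiplying out the two factors. Thus $J(s)\leq\epsilon$.

\emph{Optimality.} Take $n=1$, an integer $N\geq1/\kappa$, and $m=\lfloor\kappa N\rfloor$. Let $\Zset$ consist of the subsets of $\{1,\dots,N\}$ with at most $m$ elements, and let $\pi$ be uniform on the singletons. With $\ell(z,\hat z)=\one[z\not\subseteq\hat z]$ and $\eta=1/2$, the baseline is $m/N\leq\kappa$.

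On input $\{i\}$, let $M$ release $N$ independent bits, where bit $i$ has mean $\gamma^*$ and all others have mean $\kappa$. Inputs that are not singletons are treated as $\{1\}$. For $i\neq j$, the likelihood ratio between inputs $\{i\}$ and $\{j\}$ is a product of one factor for bit $i$ and one for bit $j$. By independence its $\alpha$th moment is $e^{(\alpha-1)J(\gamma^*)}$, so $M$ is $(\alpha,\epsilon)$-RDP.

Let $R$ return the positions of the first $m$ ones, or of all the ones if there are fewer. It recovers $\{i\}$ exactly when bit $i$ is one and fewer than $m$ earlier bits are. Its success probability is therefore
\[
\frac{\gamma^*}{N}\sum_{i=1}^N\Pr[\mathrm{Bin}(i-1,\kappa)<m]\enspace.
\]
Fix $c\in(0,1)$. Each summand with $i\leq cN$ is at least $\Pr[\mathrm{Bin}(\lfloor cN\rfloor,\kappa)<m]$, which tends to $1$ as $N\to\infty$ by the weak law of large numbers. The success probability thus has lower limit at least $c\gamma^*$ for every $c<1$, and so it eventually exceeds any number below $\gamma^*$.
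\end{proof}

\end{document}
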